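# Probabilistic Guarantees for Γ-Robust Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Γ-approach to robust optimization is justified by a theorem of Bertsimas and Sim: a fixed decision that withstands about $\sqrt{n\log n}$ worst-case deviations per constraint very likely withstands independent random deviations of all coefficients. An equilibrium is not a fixed decision, since it forms after the data are realized. We prove that the guarantee nevertheless extends to linear complementarity problems (LCPs). Suppose that the LCP matrix stays a P-matrix whenever at most Γ entries per row deviate. Then, with high probability, the LCP in which all entries deviate has exactly one solution, and this solution also solves a scenario from the budget polytope. If the budgeted matrices are positive definite, a path-following method finds it with polynomially many arithmetic operations. Both results hold although the realized matrix may have negative principal minors with high probability. We assume independent, centered, and bounded deviations with bounded densities, and positive uncertainty radii for the LCP vector. For a fixed density bound and data of polynomial encoding length, a budget of order $\sqrt{n\log n}$ suffices, and this order is optimal. If every realization is a P-matrix, no densities are needed and we determine the law of the solution exactly.

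*Key words and phrases.* Linear complementarity problems, Robust optimization, Γ-robustness, Probabilistic guarantees, P-matrices.

## 1. Introduction

Robust optimization replaces a probability distribution by an uncertainty set. The budgeted sets of Bertsimas and Sim [5] are popular because they are much smaller than the range of the data and still protect against random data. In this paper, we study whether they also do so in equilibrium models.

We consider the linear complementarity problem LCP$(q,M)$, which asks for $x\in\mathbb R^n$ with
$$0\le x\perp Mx+q\ge 0. \tag{1}$$
It has exactly one solution for every $q$ if and only if $M$ is a P-matrix, i.e., all principal minors of $M$ are positive. Equivalently, every $u\neq0$ has an index $i$ with $u_i(Mu)_i>0$. See [8] for these facts.

Strictly robust LCPs are studied in [20, 21]. Krebs and Schmidt [16] introduce Γ-robust LCPs in order to control conservatism; see also [15]. They observe that a single point can hardly be an equilibrium in all scenarios. Hence, they minimize the worst-case gap and study existence, uniqueness, and tractability for this problem. Affine decision rules are considered in [6], and matrix classes over entire boxes in [12]. These works leave open what a property of the Γ-scenarios says about the equilibrium that is observed when *all* data deviate, and thus how Γ should be chosen.

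The guarantees in [4, 5] do not answer this, because they concern a vector that is independent of the noise. An equilibrium depends on the noise, and it may fail to exist or to be unique. A union bound over the $2^n$ complementary bases requires Γ to be of order $n$, which is essentially strict robustness.

Our contribution is the following. Throughout, the entries of $(M,q)$ deviate independently, with mean zero, within intervals of arbitrary and possibly different lengths.

1. If every matrix in the box is a P-matrix, we determine the law of the equilibrium exactly (Theorem 3.1). As a consequence, the Bertsimas–Sim bound holds for the equilibrium with the same constants as for a fixed vector (Corollary 3.2).
2. Our main result, Theorem 4.2, requires the P-property only for matrices with at most Γ deviations per row. It needs densities bounded by some $D$ and positive, possibly exponentially small, radii for $q$. For data of encoding length $L$, a budget of order $\sqrt{n\log(nDL/\delta)}$ then ensures the following with probability $1-\delta$: the fully perturbed LCP has exactly one solution, and it solves a scenario from the budget polytope.
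3. If, in addition, the budgeted matrices are positive definite, this solution can be computed with polynomially many arithmetic operations, again with probability $1-\delta$ (Theorem 5.1).

The last two results do not follow from the membership of the realized matrix in a good class. It can have a negative principal minor with probability tending to one (Example 6.1). It is then not sufficient, so the complexity bounds in [14, 17] do not apply.

To our knowledge, the closest results on random LCPs come from theoretical ecology. In [2, 7], uniqueness is obtained for special large random matrices by showing that the realized matrix is positive definite. In [19], equilibria of a Gaussian model are counted by methods of statistical physics. Our results hold in every dimension and for general nominal data and radii.

We borrow several ideas. These are the Kac–Rice formula [3], its use for showing that only the minimal number of solutions occurs [10], and the univalence of maps with P-matrix Jacobians [11]. Leaving out one row and covering the resulting one-parameter family is used for Markov decision processes in [1].

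Section 2 states the model. Section 3 derives the exact law, Section 4 treats existence and uniqueness, and Section 5 treats tractability. Section 6 contains examples on the sharpness of the results, and Section 7 concludes.

## 2. Motivating Example and Problem Statement

### 2.1. A Cournot Market

Let firm $i$ choose $x_i\ge0$ to maximize $(a_i-\sum_j b_{ij}x_j)x_i-c_ix_i$, where $b_{ii}>0$. The Nash equilibria are the solutions of (1) with $m_{ii}=2b_{ii}$, $m_{ij}=b_{ij}$ for $j\ne i$, and $q_i=c_i-a_i$. A Γ-robust analysis examines the markets in which at most Γ coefficients of each firm are misestimated. In practice, all of them are. We ask whether the real market still has a unique equilibrium and whether the analysis has found it.

### 2.2. Γ-Scenarios

Let $d:=n+1$, $[n]:=\{1,\dots,n\}$, and $\mathcal C:=[-1,1]^d$. We write $\circ$ for the entrywise product, $\mathbb 1$ for the vector of ones, and $\|\cdot\|$ for the Euclidean or spectral norm. We are given nominal data $\bar M,\bar q$ and radii $\bar u_i\in\mathbb R^d_{\ge0}$, $i\in[n]$. For $\zeta=(\zeta_1,\dots,\zeta_n)\in\mathcal C^n$, let
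$$M(\zeta):=[\bar m_{ij}+\bar u_{ij}\zeta_{ij}]_{i,j\in[n]},\qquad q(\zeta):=(\bar q_i+\bar u_{id}\zeta_{id})_{i\in[n]},$$
and let LCP$(\zeta)$ denote LCP$(q(\zeta),M(\zeta))$. With $w_i(x):=\bar u_i\circ(x,1)$, we have
$$(M(\zeta)x+q(\zeta))_i=(\bar Mx+\bar q)_i+\zeta_i^\top w_i(x). \tag{2}$$

For a positive integer Γ, the budget polytope
$$\mathcal B:=\{v\in\mathcal C:\|v\|_1\le\Gamma\}$$
is the convex hull of the vectors in $\mathcal C$ with at most Γ nonzero entries. We call $\zeta\in\mathcal B^n$ a *Γ-scenario*. This is the convexified row-wise model of [16, Section 4.1], with $q$ as an additional column. Let $\mathcal X_\Gamma$ be the set of all solutions of all Γ-scenarios. We use two conditions.

- **(P)** $M(\zeta)$ is a P-matrix for every Γ-scenario $\zeta$.
- **(PD)** $M(\zeta)$ is positive definite, not necessarily symmetric, for every Γ-scenario $\zeta$.

Condition (PD) implies (P). Minors and quadratic forms are affine in each row, so it suffices to check either condition for at most Γ deviations per row.

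The true data are $M(\xi)$ and $q(\xi)$, where the $\xi_{ij}\in[-1,1]$ are independent random variables with mean zero.

Let $\beta(w):=\max_{v\in\mathcal B}v^\top w$, which is the sum of the Γ largest values $|w_j|$. We say that $v\in\mathcal C$ *overfits* $w$ if $|v^\top w|>\beta(w)$. This notion is invariant under nonzero scaling of $w$. Since $\mathcal B$ is convex and symmetric,
$$|t|\le\beta(w)\quad\Longrightarrow\quad t=v^\top w\ \text{ for some } v\in\mathcal B. \tag{3}$$

The next lemma is the argument of [5]. Here, $\operatorname{clip}$ truncates each entry to $[-1,1]$.

**Lemma 2.1.** *Let $w\in\mathbb R^d$. Either no $v\in\mathcal C$ overfits $w$, or there is an index $k$ with $w_k\ne0$ such that, for all $v\in\mathcal C$,*
$$v^\top w>\beta(w)\quad\Longrightarrow\quad v^\top\operatorname{clip}(w/|w_k|)>\Gamma .$$
*In particular, $\mathbb P(\xi_i^\top w>\beta(w))\le e^{-\Gamma^2/(2d)}$.*

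*Proof.* If $w$ has at most Γ nonzero entries, then $\beta(w)=\|w\|_1$ and no $v$ overfits $w$. Otherwise, let $\lambda=|w_k|>0$ be the Γth largest absolute value. Then
$$\beta(w)=\Gamma\lambda+\sum_j(|w_j|-\lambda)^+,\qquad v^\top w\le\lambda\, v^\top\operatorname{clip}(w/\lambda)+\sum_j(|w_j|-\lambda)^+ .$$
This gives the implication, and Hoeffding's inequality gives the bound. □

## 3. The Law of the Equilibrium

In this section, every realization is a P-matrix. The following theorem only needs independent rows. For $\tau\in(0,1)$, we use the quantile functions
$$Q_i(x,\tau):=\inf\{t:\mathbb P((Mx+q)_i\le t)\ge\tau\}.$$

**Theorem 3.1.** *Let the rows of $(M,q)$ be independent random vectors with values in compact convex sets $\mathcal A_1,\dots,\mathcal A_n\subset\mathbb R^d$. Suppose that every choice of rows from these sets yields a P-matrix. Then, for every $\tau\in(0,1)^n$, the problem*
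$$0\le x_i\perp Q_i(x,\tau_i)\ge0,\quad i\in[n],$$
*has a unique solution $x(\tau)$. The solution of LCP$(q,M)$ has the same law as $x(U)$, where $U$ is uniform on $(0,1)^n$.*

*Proof.* Call $F_i:\mathbb R^n\to\mathbb R$ admissible if, for all $x,x'$, there is $a\in\mathcal A_i$ with $F_i(x)-F_i(x')=a^\top(x-x',0)$. Every realization of $(Mx+q)_i$ is admissible. So is $Q_i(\cdot,\tau)$: the difference $(Mx+q)_i-(Mx'+q)_i$ always lies in the interval $\{a^\top(x-x',0):a\in\mathcal A_i\}$, and hence so does the difference of the two quantiles.

If all components of $F$ are admissible, then $F(x)-F(x')=M'(x-x')$ for some $M'$ in a compact set of P-matrices. Thus, $F$ is continuous and there is $c>0$, independent of $F$, with
$$\max_k\,(x_k-x_k')(F_k(x)-F_k(x'))\ge c\|x-x'\|^2 . \tag{4}$$
For a continuous map with this property, $0\le x\perp F(x)\ge0$ has a unique solution $x^*$; see [18]. By (4), it depends continuously on $F$, which ensures measurability below.

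Fix $i$. For $t\in\mathbb R$, let $p(t)$ be the unique vector with
$$p_i(t)=t^+,\qquad 0\le p_k(t)\perp F_k(p(t))\ge0\quad\text{for }k\ne i .$$
It exists by the same result, applied to the subsystem, and it does not depend on $F_i$. Let $\varphi(t):=F_i(p(t))-t^-$, where $t^-:=\max\{-t,0\}$.

The function $\varphi$ is strictly increasing. For $t\le0$, this follows from $\varphi(t)=F_i(p(0))+t$. For $t>t'\ge0$, apply (4) to $p(t)$ and $p(t')$. The terms with $k\ne i$ are nonpositive by complementarity, so $(t-t')(\varphi(t)-\varphi(t'))>0$.

For $t^*:=x_i^*-F_i(x^*)$, we have $x^*=p(t^*)$ and $\varphi(t^*)=0$. Therefore,
$$t^*\le t\iff F_i(p(t))\ge t^- . \tag{5}$$

Now let $F_1,\dots,F_n$ be independent random admissible functions, and condition on all but $F_i$. By (5), the conditional law of $t^*$, and thus of $x^*$, depends on $F_i$ only through the laws of the individual random variables $F_i(x)$. For every $x$, the variables $(Mx+q)_i$ and $Q_i(x,U_i)$ have the same law. Taking $U$ independent of the data, we can thus replace one by the other for $i=1,\dots,n$ in turn without changing the law of $x^*$. □

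**Corollary 3.2.** *In the model of Section 2.2, suppose that $M(\zeta)$ is a P-matrix for all $\zeta\in\mathcal C^n$. Then the solution $x^*$ of LCP$(\xi)$ satisfies*
$$\mathbb P(x^*\in\mathcal X_\Gamma)\ge1-2n\,e^{-\Gamma^2/(2d)} .$$
*The same bound holds for the least-norm solution if all these matrices are positive semidefinite and LCP$(\xi)$ is almost surely solvable.*

*Proof.* Let $p:=e^{-\Gamma^2/(2d)}$. For $\tau_i\in(p,1-p)$, Lemma 2.1 yields
$$|Q_i(x,\tau_i)-(\bar Mx+\bar q)_i|\le\beta(w_i(x))\quad\text{for all }x .$$
By (2) and (3), $x(\tau)\in\mathcal X_\Gamma$ for $\tau\in(p,1-p)^n$. Theorem 3.1 gives the first claim.

For the second claim, replace $\bar M$ by $\bar M+I/k$. The resulting solutions converge to the least-norm solution as $k\to\infty$; see [8, Section 5.6]. By Fatou's lemma, with probability at least $1-2np$, infinitely many of them solve a regularized Γ-scenario. Since $\mathcal B^n$ is compact, the limit then lies in $\mathcal X_\Gamma$. □

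The second claim covers the market model in [16, Section 2.1] with uncertain costs, capacities, and demand, provided that it stays monotone and solvable.

## 4. Existence and Uniqueness

The hypothesis of Corollary 3.2 concerns the entire box, so it is itself a strictly robust one. We now replace it by Condition (P).

**Assumption 4.1.** Condition (P) holds, and there are $D\ge1$ and $K\ge3$ such that

1. every $\xi_{ij}$ has a density $f_{ij}\le D$;
2. all $|\bar m_{ij}|$, $|\bar q_i|$, and $\bar u_{ij}$ are at most $K$, and $\bar u_{id}\ge1/K$ for all $i$;
3. all principal minors of $M(\zeta)$, $\zeta\in\mathcal B^n$, are at least $1/K$.

For rational data of encoding length $L$ that satisfy (P) and $\bar u_{id}>0$, one can take $K=2^L$. The reason is that the minors are minimized at scenarios with entries in $\{0,\pm1\}$. For $\delta\in(0,1/2]$, we require
$$\Gamma\ge c_0\sqrt{n\log\Lambda},\qquad\Lambda:=\frac{nD\log K}{\delta}, \tag{6}$$
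where $c_0$ is a sufficiently large absolute constant.

**Theorem 4.2.** *Suppose that Assumption 4.1 and (6) hold. Then, with probability at least $1-\delta$, LCP$(\xi)$ has exactly one solution, and this solution lies in $\mathcal X_\Gamma$.*

This gives a probabilistic meaning to the worst-case gap. As in [16, 20], a point $\hat x\ge0$ is *ρ-robust* if $M(\zeta)\hat x+q(\zeta)\ge0$ and $\hat x^\top(M(\zeta)\hat x+q(\zeta))\le\rho$ for all Γ-scenarios.

**Corollary 4.3.** *In the setting of Theorem 4.2, let $\lambda>0$ satisfy $u^\top M(\zeta)u\ge\lambda\|u\|^2$ for all $u$ and all Γ-scenarios, and let $\hat x$ be ρ-robust. With probability at least $1-\delta$, LCP$(\xi)$ has a unique solution $x^*$, and $\|x^*-\hat x\|^2\le\rho/\lambda$.*

*Proof.* Let $x^*$ solve the Γ-scenario $\zeta$, and let $y^*$ and $\hat y$ be the slacks of $x^*$ and $\hat x$ in this scenario. Then $\lambda\|\hat x-x^*\|^2\le(\hat x-x^*)^\top(\hat y-y^*)\le\hat x^\top\hat y\le\rho$. □

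To prove Theorem 4.2, we write the expected number of solutions as an integral of the absolute value of a determinant. We show that dropping the absolute value changes little. After a small modification, the integrand is the Jacobian of an injective map into a cube of volume close to one.

In Sections 4 and 5, we may assume that the densities are continuous on $\mathbb R$. Indeed, replace $\xi_{ij}$ by $(1-t)\xi_{ij}+tV_{ij}$ with $t\le1/2$ and independent $V_{ij}$ that are uniform on $[-1,1]$. The new variables are centered, lie in $[-1,1]$, and have continuous densities bounded by $2D$. Their laws converge in total variation as $t\to0$. Using $2D$ in place of $D$ only affects constants.

### 4.1. Determinants with Tame Rows

**Definition 4.4.** A finite nonzero measure $\omega$ on $\mathcal C$ is *η-tame* if, for all $a\in\mathcal C$ and all affine functions $\ell$,
$$\int_{\{v:\,v^\top a>\Gamma-1\}}|\ell|\,\mathrm d\omega\le\eta\int|\ell|\,\mathrm d\omega .$$

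If $\eta\le1/d$, the barycenter $c$ of an η-tame measure lies in $\mathcal B$. To see this, take $\ell=1$ and $a=\operatorname{sign}(c)$, which gives $\|c\|_1\le\Gamma-1+d\eta$.

**Lemma 4.5.** *Let $\omega$ be η-tame, and let $w:\mathbb R\to\mathbb R^d$ be a polynomial curve of degree at most $n$. Let $\mathcal O$ be the set of all $v\in\mathcal C$ that overfit $w(s)$ for some $s$. Then $\int_{\mathcal O}|\ell|\,\mathrm d\omega\le8d^4\eta\int|\ell|\,\mathrm d\omega$ for all affine $\ell$.*

*Proof.* Let $v\in\mathcal O$. By Lemma 2.1, there are $s$ and $k$ with $w_k(s)\ne0$ and $|v^\top\operatorname{clip}(w(s)/w_k(s))|>\Gamma$. Round the entries of the clipped vector down to multiples of $1/d$. The resulting $a\in\mathcal C$ satisfies $|v^\top a|>\Gamma-1$.

For fixed $k$, the vector $a$ is determined by the signs at $s$ of the polynomials $w_j-(m/d)w_k$, where $j\in[d]$ and $m\in\{-d,\dots,d\}$. The nonzero ones have at most $nd(2d+1)$ roots in total. Hence, there are at most $2nd(2d+1)+1\le4d^3$ sign patterns. Counting both signs of $a$ and all $k$, we see that $\mathcal O$ is covered by $8d^4$ of the sets in Definition 4.4. □

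Let $S$ be a diagonal matrix with entries $s_j\in[0,1]$, and define
$$J(\zeta):=M(\zeta)S+I-S,\qquad W_iu:=\bar u_i\circ(Su,0).$$
Then $(J(\zeta)u)_i=(J(0)u)_i+\zeta_i^\top W_iu$. Expanding by columns shows that $\det J(\zeta)$ is a convex combination of the principal minors of $M(\zeta)$, including the empty minor $1$. Under (P), it is thus positive on $\mathcal B^n$.

**Lemma 4.6.** *Assume (P). Let $\omega_1,\dots,\omega_n$ be η-tame with $\eta\le1/d$, and let $\omega$ be their product.*

*(i) We have $\int\det J\,\mathrm d\omega\ge(1-16d^5\eta)\int|\det J|\,\mathrm d\omega$.*

*(ii) Fix $w_1,\dots,w_n\in\mathbb R^d$. Let $\mathcal E$ be the set of all $\zeta$ such that $J(\zeta)$ is invertible and some $\zeta_i$ overfits $w_i$ or one of the vectors $W_iJ(\zeta)^{-1}e_j$, $j\in[n]$. Then $\int_{\mathcal E}|\det J|\,\mathrm d\omega\le8d^6\eta\int|\det J|\,\mathrm d\omega$.*

*Proof.* If all rows except $\zeta_i$ are fixed, $\det J$ is affine in $\zeta_i$. Lemma 4.5 and Fubini's theorem thus yield the following.

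> $(\ast)$ Consider a polynomial curve of degree at most $n$ that depends only on the rows other than $\zeta_i$. The event that $\zeta_i$ overfits a point of this curve carries at most the fraction $8d^4\eta$ of the measure $|\det J|\,\mathrm d\omega$.

(i) Let $c\in\mathcal B^n$ collect the barycenters, and let $\zeta(s):=c+s(\zeta-c)$. Let $\Sigma$ be the set of matrices in which some $n-1$ rows are linearly dependent. Suppose first that the line $s\mapsto J(\zeta(s))$ avoids $\Sigma$ for $\omega$-almost all $\zeta$.

Consider such a $\zeta$ with $\det J(\zeta)<0$. Since $\det J(c)>0$, the matrix $J(\zeta(s))$ is singular for some $s\in(0,1)$. Its kernel is spanned by one vector $u\neq0$.

We claim that some $\zeta_i$ overfits $W_iu$. Otherwise, since $c_i\in\mathcal B$, we have $|\zeta_i(s)^\top W_iu|\le\beta(W_iu)$ for all $i$. By (3), there is then a Γ-scenario $\zeta'$ with $J(\zeta')u=J(\zeta(s))u=0$. This contradicts $\det J(\zeta')>0$.

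Let $u^i(s)$ be the $i$th column of the adjugate of $J(\zeta(s))$. It is a polynomial in $s$ of degree at most $n-1$ that does not depend on $\zeta_i$. At the singular point it is a nonzero multiple of $u$, because the line avoids $\Sigma$. Hence, some $\zeta_i$ overfits a point of the curve $W_iu^i(\cdot)$. By $(\ast)$, the set $\{\det J<0\}$ carries at most the fraction $8nd^4\eta$ of $|\det J|\,\mathrm d\omega$, which gives (i).

It remains to remove the assumption on $\Sigma$. The argument applies unchanged to $J+E$ if the matrix $E$ is so small that $\det(J+E)>0$ on $\mathcal B^n$. The set $\Sigma$ is empty for $n=1$ and algebraic of codimension two otherwise. For each $\zeta$, the matrices $E$ for which the shifted line meets $\Sigma$ thus form a null set. By Fubini's theorem, the assumption holds for $J+E$ for almost every $E$. Letting $E\to0$ proves (i).

(ii) Apply $(\ast)$ to the constant curves $w_i$. Next, $J^{-1}e_i$ is a multiple of the $i$th column of the adjugate, which does not depend on $\zeta_i$. This again gives a constant curve.

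For $j\ne i$, the vector $J^{-1}e_j$ lies in the kernel of the rows other than $i$ and $j$. If $J$ is invertible, this kernel is a plane, and it has a basis $u',u''$ that does not depend on $\zeta_i$. Every vector in the plane is a multiple of $(1-s^2)u'+2su''$ for some $s$. We apply $(\ast)$ to the image of this curve under $W_i$.

In total, we have used $n+n^2\le d^2$ curves. □

### 4.2. The Expected Number of Solutions

With Section 5 in mind, we fix $\mu\ge0$ and $b\in\mathbb R^n$ and count the solutions of
$$y=M(\xi)x+q(\xi)+b,\qquad x\circ y=\mu\mathbb 1,\qquad x,y\ge0. \tag{7}$$
The last two conditions are parameterized bijectively by $z=x-y\in\mathbb R^n$ via
$$x_j(z)=\tfrac12\Big(z_j+\sqrt{z_j^2+4\mu}\Big),\qquad y(z)=x(z)-z .$$
Where $x+y>0$, which holds for almost all $z$, the derivative of $x(z)$ is $S=\operatorname{diag}(x_j/(x_j+y_j))$. There, the map $z\mapsto M(\zeta)x(z)-y(z)$ has the Jacobian $J(\zeta)$ of Section 4.1, which we denote by $J_z(\zeta)$.

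We call a solution of (7) *typical* if $x+y>0$, the matrix $J_z(\xi)$ is invertible, and no $\xi_i$ overfits $w_i(x)$ or any $W_iJ_z(\xi)^{-1}e_j$. By (2) and (3), a typical solution also solves (7) with $\xi$ replaced by some Γ-scenario.

**Proposition 4.7.** *Suppose that Assumption 4.1 holds with continuous densities. Let $R\ge1$, $\alpha\in(0,1)$, $\Gamma\ge2$, and*
$$p:=e^{-(\Gamma-2)^2/(2d)}\le\frac{\alpha^2}{2^{10}d^9D\log(1+dK^2R)} . \tag{8}$$
*Then the expected number of solutions of (7) with $\|x\|_\infty\le R$ is at most $1+\alpha$. The expected number of those that are not typical is at most $\alpha$.*

*Proof.* *Step 1: The Kac–Rice formula.* For $x,y\in\mathbb R^n$, let $h:=\bar Mx+\bar q+b-y$ and $w_i:=w_i(x)$. The $i$th linear equation in (7) reads $h_i+\xi_i^\top w_i=0$.

Let $\sigma_i$ be the measure on the hyperplane $\{v:h_i+v^\top w_i=0\}$ with density $\prod_jf_{ij}(v_j)/\|w_i\|$ with respect to surface measure. If we solve for a coordinate $k$ with $w_{ik}\ne0$, then
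$$\mathrm d\sigma_i=\frac{f_{ik}(v_k)}{|w_{ik}|}\prod_{j\ne k}f_{ij}(v_j)\,\mathrm dv_j . \tag{9}$$
Let $\sigma^z$ be the product of the $\sigma_i$ at $(x(z),y(z))$.

Condition on $M(\xi)$. Solving the equations for $(\xi_{1d},\dots,\xi_{nd})$ expresses this vector as a locally Lipschitz function of $z$ with absolute Jacobian determinant $|\det J_z(\xi)|/\prod_i\bar u_{id}$. The area formula [9, Section 3.3] and (9) with $k=d$ give, for every Borel set $\mathcal G$,
$$\mathbb E\,\#\{z\text{ solving (7)}:(z,\xi)\in\mathcal G\}=\int\!\!\int\mathbf 1_{\mathcal G}(z,\zeta)\,|\det J_z(\zeta)|\,\mathrm d\sigma^z(\zeta)\,\mathrm dz . \tag{10}$$
In particular, almost surely no solution has an undefined or singular Jacobian.

We have $\sigma_i=0$ unless $|h_i|\le\|w_i\|_1$. For $\|x\|_\infty\le R$, we may thus restrict the integral to $\mathcal Z:=\{z:\|h\|_\infty\le dKR\}$.

*Step 2: Tame majorants.* Define
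$$\psi(t):=\operatorname{sign}(t)\log(1+K|t|),\qquad\psi'(t)=\frac1{|t|+1/K},\qquad\varepsilon:=\frac{\alpha}{8n\,\psi(dKR)} .$$
Let $\pi$ be the uniform distribution on $\{\pm e_1,\dots,\pm e_d\}$, and set
$$\omega_i:=\sigma_i+\varepsilon\,\psi'(h_i)\,\pi .$$
We show that $\omega_i$ is η-tame with $\eta:=(d+1)^2Dp/\varepsilon$, for all $x,y\in\mathbb R^n$.

Let $a\in\mathcal C$ and $\mathcal H:=\{v:v^\top a>\Gamma-1\}$. Since $\Gamma\ge2$, we have $\pi(\mathcal H)=0$. Choose $k$ with $|w_{ik}|=\|w_i\|_\infty$. On $\mathcal H\cap\mathcal C$, we have $\sum_{j\ne k}a_jv_j>\Gamma-2$. By (9) and Hoeffding's inequality, $\sigma_i(\mathcal H)\le Dp/\|w_i\|_\infty$.

Moreover, $\|w_i\|_\infty\ge\bar u_{id}\ge1/K$, and $\sigma_i\ne0$ implies $|h_i|\le d\|w_i\|_\infty$. Therefore,
$$\sigma_i(\mathcal H)\le(d+1)Dp\,\psi'(h_i).$$
For an affine function $\ell(v)=\ell_0+\sum_j\ell_jv_j$, we have
$$\int|\ell|\,\mathrm d\pi=\frac1d\sum_{j=1}^d\max\{|\ell_0|,|\ell_j|\}\ge\frac{\max_{\mathcal C}|\ell|}{d+1}.$$
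The last two inequalities give
$$\int_{\mathcal H}|\ell|\,\mathrm d\omega_i\le(d+1)^2Dp\,\psi'(h_i)\int|\ell|\,\mathrm d\pi\le\eta\int|\ell|\,\mathrm d\omega_i .$$
By (8) and $n(d+1)^2\le2d^3$, we have $\eta\le\alpha/(64d^6)$. In particular, $\omega_i$ has total mass $m_i>0$ and a barycenter $c_i\in\mathcal B$.

*Step 3: An injective map.* Define
$$\Phi_i(x,y):=\mathbb P(h_i+\xi_i^\top w_i\ge0)+\varepsilon\,\psi(h_i).$$
Since $f_{id}$ is continuous and $w_{id}=\bar u_{id}>0$ is constant, $\Phi_i$ is continuously differentiable. By (9) with $k=d$, its derivative with respect to $h_i$ is $m_i$. For $j\le n$, its derivative with respect to $w_{ij}$ is $\int v_j\,\mathrm d\sigma_i$. This equals $m_ic_{ij}$, because $\pi$ is centered. Hence,
$$\mathrm d\Phi_i=m_i\,\big(M(c)\,\mathrm dx-\mathrm dy\big)_i . \tag{11}$$

Let $\Phi(z):=\Phi(x(z),y(z))$, and let $\omega^z$ be the product of the $\omega_i$ at this point. Since the determinant is affine in each row,
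$$\det\Phi'(z)=\Big(\prod_im_i\Big)\det J_z(c)=\int\det J_z\,\mathrm d\omega^z>0 . \tag{12}$$

Suppose that $\Phi(z)=\Phi(z')$. Apply the mean value theorem and (11) to each $\Phi_i$ separately, on the segment from $(x,y)$ to $(x',y')$. This gives one row in $\mathcal B$ for each $i$, and thus a Γ-scenario $\zeta$ with $y-y'=M(\zeta)(x-x')$.

Now $x_j$ is nondecreasing and $y_j$ is nonincreasing in $z_j$, so $(x_j-x_j')(y_j-y_j')\le0$ for all $j$. As $M(\zeta)$ is a P-matrix, it follows that $x=x'$ and $y=y'$. Thus, $\Phi$ is injective.

The set $\Phi(\mathcal Z)$ lies in a cube with side length $1+2\varepsilon\psi(dKR)=1+\alpha/(4n)$. The area formula yields
$$\int_{\mathcal Z}\det\Phi'(z)\,\mathrm dz=\operatorname{vol}\Phi(\mathcal Z)\le e^{\alpha/4}. \tag{13}$$

*Step 4: Conclusion.* By Lemma 4.6(i), (12), and (13),
$$\int_{\mathcal Z}\int|\det J_z|\,\mathrm d\omega^z\,\mathrm dz\le\frac{e^{\alpha/4}}{1-\alpha/8}\le1+\alpha .$$
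Since $\sigma^z\le\omega^z$, the first claim follows from (10). By Lemma 4.6(ii), the solutions that are not typical contribute at most $8d^6\eta(1+\alpha)\le\alpha$. □

### 4.3. Proof of Theorem 4.2

Let $\alpha:=\delta/6$ and $\theta:=\alpha/(4Dn^22^n)$. Write $M:=M(\xi)$ and $q:=q(\xi)$.

We first bound all solutions. For reals $a\ne0$ and $a'$, we have
$$\mathbb P(|a+a'\xi_{ij}|<\theta|a|)\le4D\theta .$$
Indeed, the event requires $|a'|\ge|a|/2$, and then it confines $\xi_{ij}$ to an interval of length at most $4\theta$. Start from a principal minor of $\bar M$ and insert the random deviations one at a time. Each step has the form above. By a union bound, the event
$$\mathcal M:=\{\text{all principal minors of }M\text{ have absolute value at least }\theta^{n^2}/K\}$$
has probability at least $1-\alpha$.

On $\mathcal M$, Cramer's rule shows that all solutions of LCP$(q',M)$ with $\|q'\|_\infty\le5K$ satisfy
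$$\|x\|_\infty\le R:=n!\,(5K)^nK\theta^{-n^2}.$$
Since $\log R\le\Lambda^{O(1)}$, Condition (6) implies (8) if $c_0$ is large enough.

Next, we prove existence. Apply Proposition 4.7 with $\mu=0$ and $b=3K\mathbb 1$. Then $q+b>0$, so $x=0$ is always a solution. Thus, with probability at least $1-\alpha$, there is no other solution with $\|x\|_\infty\le R$. If $\mathcal M$ also occurs, then LCP$(q+b,M)$ has only the zero solution. So does LCP$(0,M)$, because all principal minors are nonzero.

Karamardian's theorem states that, if LCP$(0,M)$ and LCP$(q',M)$ for some $q'>0$ have only the zero solution, then the LCP with matrix $M$ is solvable for every vector; see [13] and [8, Section 3.9]. Hence, with probability at least $1-2\alpha$, the event $\mathcal M$ occurs and LCP$(\xi)$ is solvable.

Finally, let $N$ be the number of solutions of LCP$(\xi)$ with $\|x\|_\infty\le R$. Proposition 4.7 with $\mu=0$ and $b=0$ gives
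$$\mathbb P(N\ge2)\le\mathbb EN-\mathbb P(N\ge1)\le3\alpha .$$
With probability at most $\alpha$, one of these solutions is not typical. Outside an event of probability $6\alpha=\delta$, there is thus exactly one solution. It is typical and hence lies in $\mathcal X_\Gamma$. □

## 5. Tractability

Path-following methods are governed by the norms of the matrices $(I+\Delta M\Delta)^{-1}$ for positive diagonal $\Delta$. These norms are uniformly bounded exactly for sufficient matrices [17]. Our realized matrix need not be sufficient, but the norms are small at the points that the method follows.

**Theorem 5.1.** *Suppose that Assumption 4.1, Condition (PD), and (6) hold. There is a deterministic algorithm in real arithmetic, with input $M(\xi),q(\xi),K,D,\delta$, that outputs the unique solution of LCP$(\xi)$ with probability at least $1-\delta$. Its work is dominated by solving*
$$O\big(n^2\log(2n)\,(n\log(nK)+\log(D/\delta))\big)$$
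*linear systems of size at most $n$.*

Again, let $M:=M(\xi)$ and $q:=q(\xi)$. By Cramer's rule, all entries of all points in $\mathcal X_\Gamma$ are at most $R_0:=n!\,(2K)^nK$. Let
$$y_\mu(x):=Mx+q+(\mu/R_0)\mathbb 1 .$$
For $\mu>0$, we call $x>0$ a *μ-center* if $x\circ y_\mu(x)=\mu\mathbb 1$. These are the solutions of (7) with $b=(\mu/R_0)\mathbb 1$. A point $\tilde x$ is *close* to a μ-center $x$ if, with entrywise division,
$$\|\tilde x/x-\mathbb 1\|\le\frac1{100n},\qquad\|y_\mu(\tilde x)/y_\mu(x)-\mathbb 1\|\le\frac1{100n}.$$
The next two lemmas use the assumptions of Theorem 5.1.

**Lemma 5.2.** *Let $x$ be a typical μ-center, $X:=\operatorname{diag}(x)$, and $H:=XMX/\mu$. Then $\|x\|_1\le2nR_0$ and $\|(I+H)^{-1}\|\le\sqrt n$.*

*Proof.* Let $y:=y_\mu(x)$. There is a Γ-scenario $\zeta$ with $y=M(\zeta)x+q(\zeta)+b$. Let $x^\circ$ solve LCP$(\zeta)$ with slack $y^\circ$. By (PD),
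$$0\le(x-x^\circ)^\top(y-b-y^\circ)\le n\mu-b^\top x+b^\top x^\circ\le2n\mu-\frac{\mu}{R_0}\|x\|_1 .$$

With $Y:=\operatorname{diag}(y)$, we have
$$J_z(\zeta)=Y\big(I+XM(\zeta)X/\mu\big)(X+Y)^{-1}\quad\text{for all }\zeta\in\mathcal C^n .$$
Thus, $I+H$ is invertible. Let $u:=J_z(\xi)^{-1}e_j$. Then $a:=y_j(X+Y)^{-1}u$ is the $j$th column of $(I+H)^{-1}$.

Since $x$ is typical, (3) yields a Γ-scenario $\zeta'$ with $J_z(\zeta')u=e_j$. This means $(I+XM(\zeta')X/\mu)a=e_j$. By (PD), $\|a\|^2\le a^\top e_j\le\|a\|$. All columns of $(I+H)^{-1}$ thus have norm at most one. □

**Lemma 5.3.** *Let $\theta:=1/(1000n^2)$ and $\mu':=(1-\theta)\mu$. Let $\tilde x$ be close to a typical μ-center $x$. Then there is a $\mu'$-center $x'$ with $\|x'\|_\infty\le4nR_0$. Starting from $\tilde x$, a point close to $x'$ is reached by $\lceil3+\log_3n\rceil$ Newton steps for the equation $u\circ y_{\mu'}(u)=\mu'\mathbb 1$.*

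*Proof.* Let $A:=(I+H)^{-1}$, $B:=I-A$, $g:=x/R_0$, and $y:=y_\mu(x)$. By Lemma 5.2, $\|A\|\le\sqrt n$, $\|B\|\le2\sqrt n$, and $\|g\|\le2n$.

Newton's method is affinely invariant, so we may substitute $u=x\circ(\mathbb 1+Ar)$. Then $y_{\mu'}(u)=y\circ(\mathbb 1+Br-\theta g)$, and the equation becomes
$$r+\theta(\mathbb 1-g)+G(r)=0,\qquad G(r):=(Ar)\circ(Br-\theta g).$$
On the ball $\|r\|\le1/(32n)$, we have $\|G'(r)\|\le4n\|r\|+2n^{3/2}\theta\le1/7$. Moreover, $G(0)=0$ and $\|\theta(\mathbb 1-g)\|\le3n\theta$. The contraction principle gives a zero $r^*$ with $\|r^*\|\le1/(250n)$.

Let $x'$ be the corresponding point. All entries of $x'/x$ and $y_{\mu'}(x')/y$ lie in $[1/2,2]$. Hence, $x'$ is a $\mu'$-center with $\|x'\|_\infty\le4nR_0$.

The starting point has the coordinates $\tilde r=(\tilde x/x-\mathbb 1)+(y_\mu(\tilde x)/y-\mathbb 1)$, so $\|\tilde r\|\le1/(50n)$. A Newton step from $r$ to $r_+$ satisfies
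$$r_+-r^*=(I+G'(r))^{-1}\big(G'(r)(r-r^*)-G(r)+G(r^*)\big).$$
Within the ball, this gives $\|r_+-r^*\|\le\|r-r^*\|/3$. Since $\|\tilde r\|+2\|r^*\|<1/(32n)$, all iterates stay in the ball.

After $k$ steps, both relative errors with respect to $x'$ are at most $4\sqrt n\,3^{-k}/(32n)$. For $3^k\ge27n$, this is less than $1/(100n)$. □

*Proof of Theorem 5.1.* Let $\mu_0:=6000n^3KR_0^2$ and $\mu_k:=(1-\theta)^k\mu_0$. Let $T$ be the first index with
$$\sqrt{\mu_T}\le\delta/(56n^32^nDK^2).$$
Then $T=O(n^2(n\log(nK)+\log(D/\delta)))$. The algorithm starts at $\tilde x=R_0\mathbb 1$ and performs the Newton steps of Lemma 5.3 for $\mu_1,\dots,\mu_T$. It then sets $\mathcal I:=\{i:\tilde x_i\ge y_{\mu_T}(\tilde x)_i\}$ and outputs the vector with $x_{\mathcal I}=-M_{\mathcal I\mathcal I}^{-1}q_{\mathcal I}$ and zeros elsewhere.

Apply Proposition 4.7 to each $\mu_k$, with $R=4nR_0$ and $\alpha=\delta/(4(T+1))$. Condition (8) follows from (6), since $T$ and $\log R$ are at most $\Lambda^{O(1)}$. With probability at least $1-\delta/4$, all $\mu_k$-centers with $\|x\|_\infty\le R$ and $k\le T$ are typical. We assume this from now on.

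To start the method, let $\epsilon(x):=(R_0/\mu_0)(Mx+q)$. On the box $[R_0/2,2R_0]^n$, we have $\|\epsilon(x)\|_\infty\le\theta$. The map $x\mapsto R_0\mathbb 1/(\mathbb 1+\epsilon(x))$ thus sends the box into itself. By Brouwer's theorem it has a fixed point, which is a $\mu_0$-center because $y_{\mu_0}(x)=(\mu_0/R_0)(\mathbb 1+\epsilon(x))$. Both relative errors of $R_0\mathbb 1$ are at most $3\theta\sqrt n$, so $R_0\mathbb 1$ is close to this center. By Lemma 5.3 and induction, the last iterate $\tilde x$ is close to a $\mu_T$-center.

Let $\tilde y:=y_{\mu_T}(\tilde x)$. Then $\tilde x,\tilde y>0$ and $\min\{\tilde x_i,\tilde y_i\}\le2\sqrt{\mu_T}$ for all $i$. Set $\tilde y$ to zero on $\mathcal I$ and $\tilde x$ to zero outside $\mathcal I$, and call the results $\hat y$ and $\hat x$. The vector $\hat q:=\hat y-M\hat x$ satisfies $\|\hat q-q\|\le7n^{3/2}K\sqrt{\mu_T}$. It lies in the complementary cone
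$$\{y-Mx:\ x,y\ge0,\ y_{\mathcal I}=0,\ x_{[n]\setminus\mathcal I}=0\}.$$

Almost surely, all principal minors of $M$ are nonzero. The $2^n$ complementary cones are then bounded by at most $n2^n$ hyperplanes, which depend only on $M$. The entries of $q$ are independent of $M$ and of each other, with densities at most $DK$. So $q$ is within distance $\gamma$ of a given hyperplane with probability at most $2\gamma\sqrt nDK$.

By the choice of $T$, with probability at least $1-\delta/4$, the distance from $q$ to all these hyperplanes exceeds $7n^{3/2}K\sqrt{\mu_T}$. Then $q$ lies in the same cone as $\hat q$, and the output solves LCP$(\xi)$. Uniqueness follows from Theorem 4.2 with $\delta/2$ in place of $\delta$. □

## 6. Examples

The first example shows that the realized matrix need not inherit Condition (P).

**Example 6.1.** Let $n=m+1$, $\Gamma\le m$, and $\bar q=0$. Let $\bar u_{id}=1$ for all $i$, let all deviations be uniform on $[-1,1]$, and let
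$$M(\zeta)=\begin{bmatrix}1&v^\top/(2\sqrt\Gamma)\\-\mathbb 1/\sqrt m&I\end{bmatrix},\qquad v:=(\zeta_{12},\dots,\zeta_{1n}).$$
In a Γ-scenario, $\|v\|\le\sqrt\Gamma$. This gives $u^\top M(\zeta)u\ge\|u\|^2/4$, so (PD) holds. The principal minors have the form $1+\sum_{j\in\mathcal I}v_j/(2\sqrt{\Gamma m})$. Hence, Assumption 4.1 holds with $D=1$ and $K=3$.

For the realized matrix, let $\mathcal I$ index the negative entries of $v$. By the law of large numbers, this minor is $1-(1+o(1))\sqrt{m/\Gamma}/8$. For $\Gamma=o(n)$, it is negative with probability tending to one.

The second example shows that the order $\sqrt{n\log n}$ in (6) cannot be improved, even for existence.

**Example 6.2.** Let $n=2m+1$, and consider $t\in\mathbb R$ and $x,s\in\mathbb R^m$ with
$$\begin{aligned}
0\le t&\perp t-1-\textstyle\sum_ks_k\ge0,\\
0\le x_j&\perp x_j-t\ge0,&&j\in[m],\\
0\le s_k&\perp s_1+\dots+s_k+\tfrac1{2\Gamma}\textstyle\sum_j\zeta_{kj}x_j\ge0,&&k\in[m].
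\end{aligned}$$
In addition, every entry of $q$ has the radius $r:=1/(m+3)$. All deviations are uniform.

Without $t$, the matrix is triangular with unit diagonal. Taking Schur complements shows that every principal minor has the form $1+\sum_{j\in\mathcal I}\zeta_{kj}/(2\Gamma)$ for a single $k$. In a Γ-scenario, this is at least $1/2$. Assumption 4.1 thus holds with $D=1$ and $K=m+3$.

Suppose that $\sum_j\xi_{kj}\le-2\Gamma$ for some $k$. A solution would satisfy $|x_j-t|\le r$ for all $j$, and hence $\sum_ls_l\ge t-(m+1)r$. The first condition would then give $t\ge t+1-(m+2)r>t$. So there is no solution.

If $\Gamma\le\frac15\sqrt{m\log m}$, the Berry–Esseen theorem shows that each of these $m$ independent events has probability at least $m^{-1/3}$ for large $m$. Hence, LCP$(\xi)$ is unsolvable with probability tending to one.

The last example shows that Theorem 4.2, unlike Corollary 3.2, fails without densities.

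**Example 6.3.** Let $m$ be large and even, $\Gamma:=m/2-1$, $\gamma:=1/(\Gamma+\frac12)$, and $a_j:=4^{-j}$. Let $\kappa_j:=1$ for $j\le\Gamma+1$ and $\kappa_j:=-1$ otherwise. For variables $\tau\in\mathbb R$ and $p,x\in\mathbb R^m$, define the affine expressions
$$t=t_1:=\tau-1,\qquad t_{j+1}:=2p_j-t_j-a_j,\qquad g_j:=a_j(1-\gamma j)+\gamma(2p_j-t_j),$$
and consider the LCP
$$0\le p_j\perp p_j-t_j\ge0,\qquad0\le x_j\perp x_j-\kappa_jg_j\ge0,\qquad0\le\tau\perp t+\textstyle\sum_j\zeta_jx_j\ge0 .$$
As before, Schur complements show that the principal minors have the form $1+\gamma\sum_{j\in\mathcal I}\pm\zeta_j$. In a Γ-scenario, they are at least $1/(2\Gamma+1)$.

The first two groups of conditions give $2p_j-t_j=|t_j|$ and $x_j=(\kappa_jg_j)^+$. The last slack is therefore a continuous function $\varphi(t)$.

Let $\zeta\in\{\pm1\}^m$ be arbitrary, $s_j:=-\kappa_j\zeta_j$, and $t^*:=\sum_js_ja_j$. For $|t-t^*|\le a_m/6$, induction on $j$ yields
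$$|t_j|=s_j\Big(t-\sum_{k<j}s_ka_k\Big)\in[a_j/2,\,3a_j/2].$$
On this interval, we thus have $\kappa_jg_j\ge0$ for all $j$, and
$$\varphi(t)=t-\sum_js_jg_j=(1-\gamma m)(t-t^*),\qquad\gamma m>2 .$$
So $\varphi$ changes sign from positive to negative, which gives one solution. A second one lies further left: either $\varphi(-1)\ge0$ and $\tau=0$ is a solution, or $\varphi$ has another zero.

Perturbing the entries of $q$ by at most $8^{-m}$ changes $\varphi$ by $O(m^28^{-m})$, so both solutions persist. With these radii, all parts of Assumption 4.1 except the first hold with $\log K=O(n)$, and Γ is linear in $n$. Yet the solution is never unique if the deviations are random signs.

## 7. Conclusion

We have shown that the budget Γ has a probabilistic meaning for LCPs, although the equilibrium adapts to the data. Under Assumption 4.1 and (6), unique solvability passes from the Γ-scenarios to the fully perturbed problem, and $\mathcal X_\Gamma$ is a confidence region for its solution. Under (PD), polynomial solvability passes over as well. The order of the budget is optimal, and the assumption of densities cannot be dropped.

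Three questions remain open. First, each uncertain parameter in our model enters one row only. This excludes uncertain constraint matrices in optimality systems, whose entries appear twice. Second, bimatrix games violate (P), and it is open which guarantees hold for them. Third, we have taken (P) and (PD) as hypotheses. It would be useful to have efficiently checkable certificates for them that lose little in the budget.
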